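# The Cost of Repairing Quantitative Strategy Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative strategy templates (QaSTels) are meant to be repaired, rather than replaced, when moves of a controller fail. We study how much repair is unavoidable in a mean-payoff game with $n$ nodes whose controller edges are deleted permanently, one at a time. The existing method, which keeps credits optimal, can change $\Theta(n^3)$ moves of the extracted positional strategy. We show that, without credit optimality, the best worst-case total for deterministic repair is $n^2$ up to polylogarithmic factors. The upper bound holds for arbitrary weights; it counts changes, not running time. We also show that repair cannot be local in sparse games, even with weights in $\{-1,0\}$ and even when one strategy survives all deletions. Deterministic repair can require $\Omega(\sqrt n)$ changes per deletion on average. Randomized repair can require $n^{\Omega(1)}$, even if the deletions are fixed in advance. These lower bounds are unconditional and apply to every template from which a winning positional strategy is read off locally.

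## 1 Introduction

Controllers synthesized from games on graphs run on hardware that deteriorates. When a robot loses an actuator or finds a corridor closed, a move disappears from its game. One would then like to correct a few entries of the controller and leave the rest alone.

Strategy templates were designed for such adaptation. Permissive templates (PeSTels) [2] treat parity objectives. Anand, Nayak, Raha, Sağlam and Schmuck [1] introduced QaSTels for energy and mean-payoff objectives, and mixed templates (MiSTels) that combine the two kinds. A QaSTel specifies the credit from which each edge may be used. It tolerates deletions until some node loses all its cheapest edges, and is then recomputed by value iteration, hot-started from the old values. The experiments in [1] suggest that random deletions rarely trigger this step.

This leaves open how much adaptation any template can save. If the deletions were known in advance, a single positional strategy would serve throughout. Every change is therefore a price paid for not knowing the future. We bound this price for mean-payoff games with $n$ nodes and $m$ edges.

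Our results are the following.

(i) A deterministic repair rule maintains a winning QaSTel and a winning positional strategy with $O(n^2\log^4 n)$ changes in total (Theorem 1). Hot-starting can make $\Theta(n^3)$ changes.

(ii) Every deterministic rule can be forced to change $\Omega(n\sqrt m)$ moves (Theorem 2). Thus (i) is optimal in $n$ up to logarithmic factors, and sparse games can require $\Omega(n^{3/2})$ changes.

(iii) On some sparse games, every randomized rule changes $\Omega(n^{1+1/150})$ moves in expectation, even when the deletions are independent of its behavior (Theorem 3).

(iv) The lower bounds extend to co-Büchi games and to all locally decoded templates, including QaSTels, bounded PeSTels and MiSTels. The upper bound on changed moves extends to parity games (Corollary 1).

The rule in (i) does not keep credits optimal, and we do not claim that it is efficiently computable. For sparse games, a gap remains between $n^{3/2}$ and $n^2$ changed moves. All proofs are in the appendix.

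**Related Work.** Hot-starting rests on the value iteration of Brim et al. [5]. Chatterjee and Henzinger [7] maintain Büchi games under controller edge deletions in total time $O(nm)$. Static mean-payoff games can now be solved in strongly polynomial time, by a result of OpenAI refined by Comin [9]. Dorfman and Zwick [11] show that recovering optimal strategies from values is as hard as solving the game. For graphs without an opponent, several decremental threshold problems have almost-linear algorithms [4], whereas exact distances are conditionally hard to maintain [19]. We know of no earlier superlinear lower bound on the changes needed to maintain a strategy that only has to be winning.

Counting changes is standard in online matching [3] and nested convex body chasing [6]. Our upper bound combines halving [18], the sector description of tropical convex hulls [10], the Hungarian method [17], and density thresholds from list labeling [15]. Chen, Li and Yannakakis [8] use related balanced points to find fixed points with few queries. Here such a point must also be maintained with few coordinate changes. Our randomized lower bound uses expander codes [20] and a propagation argument in the spirit of their list recovery [13].

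## 2 Preliminaries

We write $[a;b]$ for $\{a,\dots,b\}$. Logarithms are binary.

**Games.** A game graph $G=(V,E)$ has $n$ nodes $V=V_0\uplus V_1$ and $m$ edges $E\subseteq V\times V$. Player $i$ moves at $V_i$, and every node has a successor. Given weights $w:E\to[-W;W]$, Player 0 wins a play if the limit superior of its average weight is nonnegative. Her winning region $\mathrm{Win}(G)$ is also that of the energy game with unknown initial credit [5].

**Strategies.** A positional strategy $\pi$ selects one outgoing edge at each node of $V_0$. It wins from $v$ exactly when no negative cycle is reachable from $v$ after the other Player 0 edges are removed. One positional strategy wins from all of $\mathrm{Win}(G)$ [12].

**QaSTels.** A QaSTel gives each Player 0 edge an activation value. The edge is *active* when the current credit, which is the initial credit plus the weight collected so far, is at least this value. We store QaSTels with one number per node.

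A *credit map* is a function $\mu:V\to[0;nW]\cup\{\infty\}$ that is finite exactly on $\mathrm{Win}(G)$ and satisfies

$$\mu(u)\ \ge\ \mu(v)-w(u,v)\tag{1}$$

for some edge $(u,v)$ at each winning $u\in V_0$, and for every edge at each winning $u\in V_1$. It induces the QaSTel $\Pi_\mu$ with activation values $\max\{0,\mu(v)-w(u,v)\}$. The optimal QaSTel of [1] comes from the least credit map. For mean-payoff objectives, every credit map gives a winning and permissive template.

**Proposition 1.** *Let $\mu$ be a credit map, and consider plays from $\mathrm{Win}(G)$. With initial credit at least $nW$, Player 0 can always choose an edge that is active in $\Pi_\mu$, and she wins by doing so. Every finite-memory winning strategy uses only active edges if the initial credit is large enough.*

## 3 Repair Rules

A *deletion sequence* is a sequence of game graphs $G=G_0,G_1,G_2,\dots$, each obtained from the previous one by deleting a Player 0 edge. We write $\mathrm{Win}_t=\mathrm{Win}(G_t)$. These sets can only shrink.

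**Definition 1 (Repair Rule).** A *repair rule* sees $G_0,\dots,G_t$ and outputs a positional strategy $\pi_t$ of $G_t$ that wins from $\mathrm{Win}_t$. Its *cost* is the number of pairs $(t,v)$ with $t\ge1$, $v\in V_0\cap\mathrm{Win}_t$ and $\pi_t(v)\ne\pi_{t-1}(v)$.

We put no limit on the time or memory of a rule. If it also outputs credit maps, we call each change of a value $\mu(v)$ a *rewrite*.

Call a positional strategy of $G_0$ *$t$-durable* if, for every $t'\le t$, its plays from $\mathrm{Win}_{t'}$ use only edges of $G_{t'}$ and are winning. Such plays stay in $\mathrm{Win}_{t'}$. Durability depends only on the first $t$ deletions. The next statement shows that a rule with foresight would have cost zero.

**Proposition 2.** *For every deletion sequence and every $t$, a $t$-durable strategy exists.*

The trivial bound on cost is $nm\le n^3$. Keeping credits optimal can attain it.

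**Example 1.** Take two hubs, each with $k$ private children. Every child has edges to $k+1$ sinks with zero-weight loops, and $k$ further nodes choose between the hubs. All nodes belong to Player 0. One edge of each child has weight $-3k^2$. The remaining edges from children have weights $-1,-3,\dots,-(2k^2-1)$ below one hub, and $-2,-4,\dots,-2k^2$ below the other. All other weights are zero.

Delete the edges of weights $-1,-2,\dots,-(2k^2-1)$ in this order. Each deletion changes the optimal credit and the unique optimal move at all $k$ choosing nodes. This gives $\Omega(k^3)$ changes on $O(k)$ nodes.

## 4 Repairing QaSTels by Balanced Mixing

This section proves the upper bound.

**Theorem 1.** *Every mean-payoff game with $n$ nodes has a deterministic repair rule that also maintains a credit map and, on every deletion sequence, has cost $O(n^2\log^4n)$ and makes $O(n^2\log^3n)$ rewrites.*

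The set of durable strategies can be halved at most $n\log n$ times. It therefore suffices to spend about $n$ changes per halving. Following a single durable strategy does not achieve this, because one deletion may destroy that strategy and few others. We instead let different nodes follow different durable strategies, and give every node a large reserve of them.

**Mixing Durable Strategies.** Let $U$ consist of $\mathrm{Win}_0$ and $n$ additional coordinates, called *anchors*. Put $N=|U|$, and let $L=O(\log n)$ be the least positive integer with $2^L>2N(L+2)$.

Create $2N(L+2)$ copies of each $0$-durable strategy and call them *candidates*. A candidate is *live* at time $t$ if it is $t$-durable, and *dead* otherwise. Dead candidates stay dead.

For a candidate $p$ and $v\in\mathrm{Win}_0$, let $p(v)$ be the largest loss of weight on a finite, possibly empty, path from $v$ that follows $p$. Then $0\le p(v)\le nW$, and these values satisfy (1) on all edges from $\mathrm{Win}_0$ consistent with $p$. Set $p(a)=0$ for every anchor $a$.

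An *allocation* consists of a vector $x\in\mathbb Z^U$ and a partition of the live candidates into *buckets* $B_u$, $u\in U$, such that

$$p\in B_u\quad\Longrightarrow\quad p(u)-x(u)\le p(v)-x(v)\ \text{ for all }v\in U.\tag{2}$$

Nonempty buckets are enough to obtain a template and a strategy.

**Lemma 1.** *Suppose that all buckets are nonempty at time $t$. Then $x$ has a common value $x_\bot$ on the anchors, and $x-x_\bot$ on $\mathrm{Win}_t$, extended by $\infty$, is a credit map of $G_t$. If each $u\in V_0\cap\mathrm{Win}_t$ uses the move of an arbitrary candidate in $B_u$, the resulting strategy wins from $\mathrm{Win}_t$ in $G_t$.*

**Balancing Buckets.** Small buckets can be refilled by raising their coordinates. We say that an operation *touches* $u$ if it changes $x(u)$ or adds a candidate to $B_u$. Define the deficit

$$\Psi_\theta=\sum_{u\in U}\max\{0,\theta-|B_u|\}.$$

**Lemma 2.** *Let $\tau$ be a positive integer, and suppose that at least $N\tau$ candidates are live. There is an operation $\mathrm{Balance}(\tau)$ on allocations such that:*

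*(a) afterwards, every bucket has size at least $\tau$;*

*(b) afterwards, every touched bucket has size exactly $\tau$;*

*(c) $\Psi_\theta$ does not increase for any $\theta\ge\tau$.*

**Scheduling Repairs.** Start from $x=0$ and any partition satisfying (2). The rule works in *phases*. If a phase starts with $M$ live candidates, put

$$\eta=\Big\lfloor\frac{M}{2N(L+2)}\Big\rfloor,\qquad \tau_j=(j+2)\eta\quad(j\in[0;L]).$$

Proposition 2 and the number of copies give $\eta\ge1$. The phase begins with $\mathrm{Balance}(\tau_L)$. Its *clock* is $\lfloor d/\eta\rfloor$, where $d$ counts the candidates that have died in the phase.

After each deletion, remove the dead candidates and proceed as follows.

1. If fewer than $M/2$ candidates remain, start a new phase.
2. Otherwise, if the clock has advanced from $z$ to $z'>z$, run $\mathrm{Balance}(\tau_j)$ for the largest $j$ such that $[z+1;z']$ contains a multiple of $2^j$.

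Frequent repairs thus have low targets and touch few coordinates. A *departure* is the event that a candidate is in a bucket before a deletion is processed, and is no longer in that bucket afterwards.

**Lemma 3.** *After each deletion has been processed, all buckets have size at least the current $\eta$. Within a phase, the calls to $\mathrm{Balance}$ touch $O(nL^2)$ coordinates in total, and there are $O(nL^3\eta)$ departures.*

This bounds the rewrites. To obtain the strategy, each node follows one candidate of its bucket until that candidate departs. The proof of Theorem 1 shows that these representatives can be chosen well for all deletion sequences at once.

For arbitrary weights, the bound on rewrites is nearly optimal already on sparse graphs.

**Proposition 3.** *For every $k\ge 2$, there is a game with $O(k)$ nodes and edges and $W<2^k$, and a distribution on sequences of $k$ deletions, on which every randomized rule maintaining a credit map makes at least $k^2/2$ rewrites in expectation.*

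## 5 Limits of Local Repair

Proposition 3 uses large weights and concerns one representation. We now prove lower bounds for the strategy itself, using only the weights $-1$ and $0$.

### 5.1 Staged Games

A *staged game* has $T$ stages and $k$ switches of length $h$. It consists of the following parts.

- **Gates.** These are Player 1 nodes $g_1,\dots,g_{T+1}$. The only edge of $g_1$ is a loop. Gate $g_{j+1}$ has edges to $g_j$ and to the entry of test $j$.
- **Switches.** A switch $u$ is a line $u^0,u_1,\dots,u_h,u^1$ of Player 0 nodes. Each *inner node* $u_i$ has edges to both its neighbors. The *end* $u^b$ has edges to $g_{T+1}$ and to every $g_j$ with $j\le T$ and $j\equiv b\pmod2$. A Player 1 node $\hat u$, the *handle*, has edges to $u_1$ and $u_h$.
- **Tests.** The tests $1,\dots,T$ are disjoint game fragments, each with an entry node. Edges leaving a test lead to handles or to $g_{T+1}$.

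Edges leaving inner nodes have weight $-1$. So do edges entering gates, except for the loop at $g_1$. All other weights are zero.

A strategy *orients* switch $u$ to $b$ if all its inner nodes point towards $u^b$. Reversing an orientation costs $h$ changes.

Deletions come in stages. Stage $j$ first deletes some edges of test $j$. It then fixes a set $Z_j\supseteq Z_{j-1}$ of *frozen* switches, where $Z_0=\emptyset$, and deletes the edges to $g_j$ from all switches outside $Z_j$.

To pass a test, Player 0 must orient some switches according to the parity of the stage. The end of the stage cancels this investment, except on the frozen switches.

**Lemma 4.** *(a) During stage $j$, let $\pi$ be a positional strategy winning from $g_{T+1}$, and consider the nodes reachable under $\pi$ from the entry of test $j$. They do not include $g_{T+1}$. If they include a handle $\hat u$ with $u\notin Z_{j-1}$, then $\pi$ orients $u$ to $j\bmod2$.*

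*(b) Suppose that, after all deletions, every test $j$ has a positional strategy under which plays from its entry leave the test only to handles of $Z_j$. Then one positional strategy wins from every node at all times.*

### 5.2 Deletions that Depend on the Strategy

Let $T=k$, and let each test be a single Player 0 node with edges to all handles. Repeatedly deleting the edge in use forces the rule to try every unfrozen switch. Only the last one is frozen.

**Theorem 2.** *For all $2\le n\le m\le n^2$, there is a game with $O(n)$ nodes, $O(m)$ edges and weights in $\{-1,0\}$ on which every deterministic repair rule has cost $\Omega(n\sqrt m)$ for some deletion sequence. One positional strategy wins from every node throughout this sequence.*

The same proof applies to randomized rules if deletions may depend on their outputs.

### 5.3 Deletions Fixed in Advance

A randomized rule defeats the preceding test by trying the switches in random order. We need a test with exponentially many solutions, in which each small revelation about a hidden solution forces many new orientations. It must have polynomial size, and it must resist patching together pieces of solutions tried earlier.

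**Views and Solutions.** Let $s$ be large, and put

$$k=s^2,\qquad q=2^{16}(29k)^9,\qquad Q=q^8,\qquad \beta=\lceil10\log(sQ)\rceil.$$

We use a $14$-regular graph $H$ on $[1;s]$. Each vertex has $Q$ *views*. For every incident edge $e$, a view carries one *label* from $\{e\}\times\mathbb Z_q$. Each view also has a *block* of at most $\beta$ switches.

A *solution* selects one view per vertex so that adjacent views carry the same label on their common edge. A set $X$ of switches *owns* the views whose blocks it contains.

**Lemma 5.** *There is a constant $\gamma\in(0,1]$ such that, for all large $s$, these objects can be chosen with the following properties.*

*(a) Every nonempty induced subgraph of $H$ with minimum degree at least $3$ has at least $\gamma s$ vertices.*

*(b) Any $t\le29k$ views at one vertex carry at least $5t$ distinct labels.*

*(c) There are at least $q^s$ solutions.*

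*(d) Every set of at most $0.8k$ switches owns at most $k$ views.*

Call a set $R$ of views *consistent* if, whenever a view in $R$ carries a label on an edge, some view in $R$ at the other endpoint carries that label too. Solutions are consistent, but a consistent set need not contain a solution. The next lemma shows that this freedom does not make patching cheap.

**Lemma 6.** *For every set $X$ of at most $0.7k$ switches, there is a list $\Lambda(X)$ of at most $28k$ views with the following property. If a set $X'$ owns all views of a consistent set $R\not\subseteq\Lambda(X)$, then $|X'\setminus X|\ge\gamma s/20$.*

**The Test.** Its entry is a Player 1 node with an edge to a Player 0 node $\mathrm{pick}(v)$ for each vertex $v$ of $H$. That node has edges to all views at $v$.

Views are Player 1 nodes. A view at $v$ has edges to the handles of its block. If it carries label $\ell$ on $\{v,v'\}$, it also has an edge to a Player 0 node $\mathrm{port}(v',\ell)$. This port has edges to $g_{T+1}$ and to the views at $v'$ that carry $\ell$.

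Each stage draws a random solution and reveals it one vertex at a time, by deleting edges at the pick nodes. A constant fraction of the revelations miss the list of Lemma 6 in expectation. This forces about $s^2$ reorientations, although only $s\beta$ switches become frozen.

**Theorem 3.** *For infinitely many $n$, there is a game with $n$ nodes, $O(n)$ edges and weights in $\{-1,0\}$, and a distribution on deletion sequences, on which every randomized repair rule has expected cost $\Omega(n^{1+1/150})$. For each sequence in its support, one positional strategy wins from every node throughout.*

### 5.4 Consequences for Templates

A *locally decoded template* stores an arbitrary entry at each node. A fixed decoder determines the move at $v$ from the surviving edges at $v$ and the entries at $v$ and its successors. The decoded strategy must be winning.

Winning QaSTels have this form: choose an edge of least activation value. So do conflict-free winning bounded PeSTels and MiSTels, by the extraction procedures of [1,2].

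**Corollary 1.** *The bounds of Theorems 2 and 3 hold for the number of changed entries of every locally decoded template, for mean-payoff as well as co-Büchi objectives. The cost bound of Theorem 1 also holds for parity games.*

In particular, every deterministic algorithm that explicitly maintains such a template needs $\Omega(m^{3/2})$ total time in the worst case. No randomized algorithm achieves expected total time $m^{1+o(1)}$, even on deletion sequences fixed in advance.

## A Missing Proofs

### A.1 Proof of Proposition 1

Initially the credit is at least $\mu$ of the current node. Active edges and Player 1 edges preserve this invariant. At a Player 0 node, the invariant makes an edge satisfying (1) active. The credit thus stays nonnegative, so the mean payoff is nonnegative.

A finite-memory winning strategy stays in $\mathrm{Win}(G)$. Its product with $G$ has no reachable negative cycle, so all prefix weights are at least some $-B$. With initial credit $B+(n+1)W$, every edge into $\mathrm{Win}(G)$ is always active. ∎

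### A.2 Proof of Proposition 2

For $i\le t$, let $\sigma_i$ be a positional strategy winning from $\mathrm{Win}_i$ in $G_i$. For $v\in\mathrm{Win}_0$, let $i(v)$ be the largest $i\le t$ with $v\in\mathrm{Win}_i$. If $v\in V_0$, use the move $\sigma_{i(v)}(v)$.

Both $\sigma_i$ and Player 1 keep the play in $\mathrm{Win}_i$, so $i(\cdot)$ never decreases along a play. A play from $\mathrm{Win}_{t'}$ therefore uses only edges of $G_{t'}$. It eventually follows a single $\sigma_i$ inside $\mathrm{Win}_i$, and is winning. ∎

### A.3 Proof of Lemma 1

For $p\in B_u$, condition (2) says that

$$x(u)-x(v)\ge p(u)-p(v)\qquad\text{for all }v\in U.\tag{3}$$

Applying (3) in both directions to two anchors shows that their values agree. Applying it in both directions to an anchor and a node $v$ gives $0\le x(v)-x_\bot\le nW$.

Let $u\in\mathrm{Win}_t$ and $p\in B_u$. Let $(u,v)$ be the move of $p$ if $u\in V_0$, and any edge otherwise. Since $p$ is live, this edge belongs to $G_t$ and $v\in\mathrm{Win}_t$. By (3),

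$$x(u)-x(v)\ge p(u)-p(v)\ge-w(u,v).$$

This is (1). Summing it along cycles shows that the combined strategy reaches no negative cycle from $\mathrm{Win}_t$. ∎

### A.4 Proof of Lemma 2

Call $u$ *poor* if $|B_u|<\tau$ and *rich* if $|B_u|>\tau$. Repeat the following while a poor coordinate exists. Draw an arc $u\to v$ if, for some $p\in B_v$, the minimum of $p-x$ is also attained at $u$. Let $S$ be the set of coordinates reachable from poor coordinates, including these.

*If $S$ contains a rich coordinate,* take a shortest path from a poor coordinate to a rich one. For each arc $u\to v$ on it, move a witnessing candidate from $B_v$ to $B_u$. This preserves (2). The first bucket grows by one, the last shrinks by one, and the other sizes are unchanged.

*Otherwise,* increase $x$ by one on $S$. Candidates in buckets of $S$ still satisfy (2). For a candidate in any other bucket, $p-x$ had no minimizer in $S$. By integrality, it also still satisfies (2).

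Each step of the first kind reduces $\Psi_\tau$, so there are finitely many. During consecutive steps of the second kind, fix a poor $u$ and a rich $v$, which exists by counting. The difference $x(u)-x(v)$ grows at each step. But any $p\in B_v$ bounds it by $p(u)-p(v)$. Hence the procedure terminates, and (a) holds.

A coordinate is never rich when it is touched, and no coordinate becomes rich. This gives (b). A step of the first kind decreases one term of $\Psi_\theta$ by one and increases another by at most one. This gives (c). ∎

### A.5 Proof of Lemma 3

Since $N\tau_L\le M/2$, every call to $\mathrm{Balance}$ is permitted. After a call, all buckets have size at least $2\eta$. As long as the clock does not advance, fewer than $\eta$ further candidates die. This proves the first claim.

We have $\eta\ge M/(4N(L+2))$. The clock is therefore at most $2N(L+2)<2^L$. So every call after the first has a level $j<L$, and there are at most $2N(L+2)/2^j$ calls of level $j$.

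Consider such a call and the most recent earlier call of higher level. After that earlier call, $\Psi_{\tau_{j+1}}=0$. Since then, the clock has not reached a new multiple of $2^{j+1}$, so fewer than $2^{j+1}\eta$ candidates have died. Each death increases the deficit by at most one. By Lemma 2(c), calls of level at most $j$ do not increase it. Thus, after the present call,

$$\Psi_{\tau_{j+1}}<2^{j+1}\eta.$$

By Lemma 2(b), every coordinate touched by this call contributes exactly $\eta$. Fewer than $2^{j+1}$ coordinates are therefore touched. Summing over all levels and adding the first call gives at most $N+4NL(L+2)=O(nL^2)$ touches.

A departing candidate either dies or ends up in a touched bucket. There are at most $M=O(nL\eta)$ deaths. Each touched bucket ends with at most $\tau_L=O(L\eta)$ candidates. This gives $O(nL^3\eta)$ departures. ∎

### A.6 Proof of Theorem 1

There are at most $n^n$ positional strategies, and at least one stays durable. So there are at most $1+n\log n$ phases.

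**Rewrites.** Output the credit map of Lemma 1. If a call leaves $x_\bot$ unchanged, it rewrites only touched nodes. Otherwise it touches all $n$ anchors, which pays for rewriting every node. In addition, each node receives the value $\infty$ at most once. By Lemma 3, there are $O(n^2\log^3n)$ rewrites.

**Random representatives.** At the start of each phase, every $u\in V_0\cap\mathrm{Win}_0$ draws a uniformly random representative from $B_u$. It draws again whenever its representative departs. While $u$ is winning, it uses the move of its representative. By Lemma 1, this is a repair rule, and its cost is at most the number of draws.

Fix a deletion sequence. The evolution of the buckets is then fixed and does not depend on the draws. At a draw, order the bucket by time of next departure within the phase. Put candidates that do not depart last, and break ties in a fixed way. Call the draw *good* if it selects one of the last $\lceil|B_u|/2\rceil$ candidates. Given all earlier draws, it is good with probability at least $1/2$.

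If a good representative departs within its phase, at least $\eta/2$ departures from $B_u$ occur during its tenure. Tenures at $u$ are disjoint. By Lemma 3, a phase thus has at most $n+O(nL^3)$ good draws. The whole sequence has at most $\Gamma=O(n^2\log^4n)$ good draws, where $\Gamma$ is an integer independent of the sequence.

Let $K\ge4\Gamma$. If there are at least $K$ draws, then at most $K/4$ of the first $K$ are good. By the Azuma–Hoeffding inequality, padding with fair coins if necessary, this has probability at most $e^{-K/8}$.

**Removing randomness.** Fix in advance an independent draw for every pair consisting of a deletion history and a node. There are at most $(m+1)^m$ deletion sequences. Take

$$K=4\Gamma+\lceil8m\ln(m+1)\rceil+1.$$

By the union bound, some outcome gives fewer than $K$ draws on every sequence. This outcome defines a deterministic rule. Since $m\le n^2$, its cost is $O(n^2\log^4n)$. ∎

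### A.7 Proof of Proposition 3

Take two zero-weight cycles $A$ and $B$, each consisting of $k$ Player 1 nodes. Add a route from $A$ to $B$ and a route from $B$ to $A$. The second route begins with an edge of weight $2^k-1$. Each route has $k$ Player 0 choices in series. Choice $i\in[0;k-1]$ offers a zero-weight edge or a two-edge detour of total weight $-2^i$. All other weights are zero.

For $i=k-1,\dots,0$, delete the zero-weight edge of choice $i$ on a uniformly random route. Let $a$ and $b$ be the total costs of the forced detours on the first and second route. Then $a+b\le2^k-1$, so every node stays winning.

By (1), a credit map is constant on $A$ and on $B$, and

$$a\le\mu(A)-\mu(B)\le2^k-1-b.$$

Each deletion replaces this integer interval by a uniformly random one of its two halves. With probability $1/2$, the difference must change. That requires rewriting all of $A$ or all of $B$. ∎

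### A.8 Proof of Lemma 4

(a) Player 1 can reach test $j$ from every $g_i$ with $i>j$, and can reach every gate from $g_{T+1}$. If such a $g_i$ were reachable from the entry of test $j$ under $\pi$, there would be a reachable negative cycle. So none is.

Suppose that $\hat u$ is reachable and $u\notin Z_{j-1}$. From both $u_1$ and $u_h$, the strategy leads to an end of the switch, since reversing direction creates a negative cycle. From that end it must move to some $g_i$ with $i\le j$. The edges with $i<j$ have been deleted, so this end is $u^{j\bmod2}$. Both $u_1$ and $u_h$ lead to it, so all inner nodes point towards it.

(b) Use the given strategies in the tests. Orient each $u\in Z_j\setminus Z_{j-1}$ to $j\bmod2$, and move from that end to $g_j$. Orient the remaining switches to $0$, and move from all other ends to $g_{T+1}$. None of these edges is ever deleted.

On any path from a gate $g_{j+1}$, the next gate has a smaller index. Hence the only cycle through a gate is the loop at $g_1$. Switches are oriented and lead only to gates, so every other cycle lies within a test. All cycles thus have weight zero. ∎

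### A.9 Proof of Theorem 2

Take the game of Section 5.2 with $k=\lceil\sqrt m\rceil$ and $h=\lceil n/k\rceil$. It has $O(kh)=O(n)$ nodes and $O(kh+k^2)=O(m)$ edges.

In stage $j$, first delete the edges from the test to the handles of $Z_{j-1}$. Then, while the test has more than one edge, delete the one that the rule currently selects. Add the switch of the last remaining edge to $Z_{j-1}$ to obtain $Z_j$. Whatever the rule selects, Lemma 4(b) applies. In particular, $g_{T+1}$ is always winning.

Every handle outside $Z_{j-1}$ is selected at some moment of stage $j$. By Lemma 4(a), its switch is then oriented to $j\bmod2$. For $j\ge2$, the same switch had the opposite orientation at some moment of stage $j-1$. The cost is therefore at least

$$h\sum_{j=2}^k(k-j+1)=\frac{hk(k-1)}2=\Omega(n\sqrt m).\qquad∎$$

### A.10 Proof of Lemma 5

(a) We use the following fact [14, Theorem 4.16]. For fixed $d\ge3$ and $\delta>0$, there is $\gamma>0$ such that, in almost every $d$-regular graph on $s$ vertices, every set $S$ with $|S|\le\gamma s$ has at least $(d-2-\delta)|S|$ edges to its complement. Take $d=14$ and $\delta=1/2$. A set inducing minimum degree at least $3$ has at most $11|S|$ such edges, so it has more than $\gamma s$ vertices.

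(b) Choose $Q$ independent uniform words in $\mathbb Z_q^{14}$. Fix $t$ of them, and expose their $14t$ pairs (position, symbol) one at a time. Each pair repeats an earlier one with conditional probability at most $t/q$. Having fewer than $5t$ distinct pairs requires at least $9t$ repetitions. The probability that this happens for some $t$ words is at most

$$Q^t\,2^{14t}(t/q)^{9t}=(2^{14}t^9/q)^t\le4^{-t}\qquad(1\le t\le29k).$$

These bounds sum to less than one, so suitable words exist. Use them as the views of every vertex, identifying the $14$ positions with the incident edges.

(c) For each of the $7s$ edges $e$, choose one endpoint and add a constant $c_e\in\mathbb Z_q$ to the symbols that its views carry on $e$. This preserves (b). Each of the $q^{8s}$ selections of views is a solution for exactly one of the $q^{7s}$ vectors $(c_e)$. Some vector therefore has at least $q^s$ solutions.

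(d) Form each block from $\beta$ independent uniform switches. A fixed set of at most $0.8k$ switches owns a given view with probability at most $0.8^\beta\le(sQ)^{-3}$. The probability that some such set owns $k$ of the $sQ$ views is at most $2^k(sQ)^k(sQ)^{-3k}<1$. ∎

### A.11 Proof of Lemma 6

We first enlarge $X$, and then enlarge its set of views.

Write $\mathrm{own}(Y)$ for the number of views owned by $Y$. Among the sets $Y\supseteq X$ with $|Y|\le0.8k$, choose one maximizing $\mathrm{own}(Y)-20|Y|$. By Lemma 5(d),

$$20|Y\setminus X|\le\mathrm{own}(Y)\le k.$$

In particular, $|Y|\le0.75k$.

Start the list with the views owned by $Y$. As long as possible, add a view of which at most two labels are not yet carried by any listed view.

Suppose that the list has reached size $t\le29k$. It carries at most $14k+2t$ labels, and each label occurs at no more than two vertices. Summing Lemma 5(b) over the vertices gives

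$$5t\le2(14k+2t),$$

that is, $t\le28k$. So the process stops with at most $28k$ views. Call the result $\Lambda(X)$.

Now take a view in $R\setminus\Lambda(X)$. At least three of its labels are carried by no listed view. By consistency, each of them is carried by a view of $R$ at the corresponding neighbor, and these views are unlisted too. The vertices having a view in $R\setminus\Lambda(X)$ thus induce minimum degree at least $3$. By Lemma 5(a), $|R\setminus\Lambda(X)|\ge\gamma s$.

All these views are owned by $X'$, and none by $Y$. If $|X'\setminus X|>k/20$, we are done. Otherwise $|Y\cup X'|\le0.8k$, and the choice of $Y$ gives

$$\gamma s\le\mathrm{own}(Y\cup X')-\mathrm{own}(Y)\le20|X'\setminus X|.\qquad∎$$

### A.12 Proof of Theorem 3

**The game.** Take $k=s^2$ switches of length $h=Q$. Let $T$ be the largest even integer not exceeding $s/(10\beta)$, and use $T$ copies of the test of Section 5.3. Each test has $O(sQ\beta)$ edges. The game therefore has

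$$n=\Theta(s^2Q)=\Theta(s^{146})$$

nodes and $O(n)$ edges.

**The deletions.** In stage $j$, independently draw a uniform solution $(\lambda_1,\dots,\lambda_s)$. In step $v=1,\dots,s$, delete all edges of $\mathrm{pick}(v)$ in test $j$ except the one to $\lambda_v$, in a fixed order. Obtain $Z_j$ by adding the blocks of this solution to $Z_{j-1}$. Then $|Z_j|\le Ts\beta\le k/10$.

Player 0 can keep plays of test $j$ on the views of its solution until they leave to a handle of $Z_j$. Thus Lemma 4(b) applies.

**Counting reorientations.** Fix a repair rule. Let $o(u)$ be the most recent orientation of switch $u$. Before its first orientation, let $o(u)$ be a majority direction of its inner nodes under $\pi_0$. Call a change of $o(u)$ a *flip*. Before each flip, at least $h/2$ inner nodes have changed their move since the preceding flip of that switch, or since time zero. So the cost is at least $h/2$ times the number of flips.

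During stage $j$, put

$$X=Z_{j-1}\cup\{u: o(u)=j\bmod2\}.$$

Let $X_v$ and $X_v'$ be its values before and after step $v$. Set $\Lambda_v=\Lambda(X_v)$ if $|X_v|\le0.7k$, and $\Lambda_v=\emptyset$ otherwise. Step $v$ is a *miss* if $\lambda_v\notin\Lambda_v$. Let $M_j\le s$ count the misses of stage $j$.

**Misses are expensive.** After step $v$, let $R$ be the set of views that the current strategy allows Player 1 to reach from the entry of test $j$ without leaving the test. It contains $\lambda_v$. By Lemma 4(a), no reachable port moves to $g_{T+1}$, so $R$ is consistent. The same lemma shows that $X_v'$ owns all of $R$. By Lemma 6, a miss with $|X_v|\le0.7k$ causes at least $\gamma s/20$ flips.

**Misses are frequent.** Condition on the random choices of the rule and on all earlier stages. Then $\Lambda_v$ is a function of $\lambda_1,\dots,\lambda_{v-1}$. We can describe $\lambda_v$ by stating whether it is listed, followed by its index in the list or among all $Q$ views. For the Shannon entropy $\mathsf H$, this gives Fano's bound

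$$\mathsf H(\lambda_v\mid\lambda_1,\dots,\lambda_{v-1})\le1+\log(28k)+\Pr[\lambda_v\notin\Lambda_v]\log Q.$$

We have $1+\log(28k)\le\frac12\log q$ and $\log Q=8\log q$. Summing over $v$ and using Lemma 5(c) yields

$$s\log q\le\tfrac s2\log q+8\,\mathbb E[M_j]\log q.$$

Hence $\mathbb E[M_j]\ge s/16$.

**Pairing stages.** Split the stages into consecutive pairs. At the start of a pair, one of its two stages $j$ has $o(u)=j\bmod2$ for at most $k/2$ switches. This stage is determined before either solution is drawn.

If the pair has fewer than $k/10$ flips, then throughout stage $j$,

$$|X|\le k/10+k/2+k/10=0.7k.$$

In either case, the number of flips in the pair is at least

$$\min\{k/10,\ \gamma sM_j/20\}=\gamma sM_j/20.$$

Its expectation is at least $\gamma k/320$. The expected total cost is therefore at least

$$\frac h2\cdot\frac T2\cdot\frac{\gamma k}{320}=\Omega\Big(\frac{ns}{\log s}\Big)=\Omega(n^{1+1/150}).\qquad∎$$

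### A.13 Proof of Corollary 1

Both lower bounds count only changes at inner nodes of switches. No outgoing edge of such a node is ever deleted. Every node is a successor of at most two inner nodes. One template entry thus influences at most three counted moves, and the bounds lose at most a factor of three.

For co-Büchi objectives, require that inner nodes and the gates $g_2,\dots,g_{T+1}$ are visited only finitely often. A cycle of a staged game is negative exactly when it contains one of these nodes. So the two objectives have the same winning positional strategies at all times.

For parity objectives, in which the highest priority seen infinitely often must be even, use the standard encoding [16]: edges leaving a node of priority $d$ receive weight $(-n)^d$. A simple cycle is then negative exactly when its highest priority is odd. Winning regions and winning positional strategies are thus preserved in every $G_t$. Theorem 1 applies, since its bounds do not depend on the weights. ∎
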